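\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Prescribed-time Control of Linear Systems with Near-Optimal Peak Effort Via Nonlinear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For controllable linear systems with exactly measured state and bounded matched disturbances of unknown size, this paper determines how large an input prescribed-time regulation requires. Let $\rho_0$ be the least input amplitude that brings the undisturbed plant to the origin by the deadline, and let $D$ be the disturbance amplitude. No controller can guarantee a peak below $\rho_0+D$. For all $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$, we construct a memoryless time-varying feedback, Lipschitz in the state and independent of $D$, that regulates every initial state in prescribed time with peak at most $\max\{\alpha\rho_0,\beta D\}$. Freezing its clock gives global exponential stability of the undisturbed loop. Conversely, a memoryless regulating feedback that guarantees the peak $\alpha\rho_0+\beta D$ from every starting time must have $1/\alpha+1/\beta\leq1$. The infimal ratio to $\rho_0+D$ in this class is therefore $2$ for every plant. If such a feedback is differentiable at the origin, and the plant has one input and order $n$, then also $\alpha(\beta+3/2)\geq n$. Its ratio then grows at least like $\sqrt n$, and linear feedback attains this order on the integrator chain.
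\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{egulation} by a deadline is of practical use only if the actuator can deliver the commanded input. Finite-time control \cite{Bhat} reaches the origin at a time that depends on the initial state, and fixed-time control \cite{Polyakov} bounds that time uniformly. Prescribed-time control, introduced by Song, Wang, Holloway and Krsti\'c \cite{Song17}, lets the user choose the deadline $t_p$. Its gains diverge at $t_p$, yet the input stays bounded and matched disturbances of unknown size are rejected. Later developments are found in \cite{Chitour} and in the survey \cite{Survey}.

Several works aim to reduce the input that these designs demand. Ye and Song \cite{YeSong} pass the backstepping errors through a hyperbolic-tangent-like function. Their main result \cite[Theorem 1]{YeSong} concerns undisturbed single-input plants in canonical form. It states that one control structure gives either asymptotic or prescribed-time stability, with bounded signals. The reduction in effort is illustrated by simulation, and the peak input is not estimated. Zhou \cite{Zhou20} and, recently, Xie and Zhou \cite{XieZhou} respect a saturation level by means of parametric Lyapunov equations. The latter work covers undisturbed controllable plants with no eigenvalue in the open right half-plane, for deadlines above a sufficient threshold. Among converse results, \cite{Aldana} treats measurement noise. The recent paper \cite{AbdelAal} treats the integral of the closed-loop gain, and points out that input effort is a different quantity.

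Input amplitude has been studied more closely in optimal control and differential games. The least amplitude that steers a known plant to the origin is given by a classical duality formula \cite{Neustadt}, and extremal aiming \cite{Krasovskii} handles disturbances with a known bound. The closest antecedent of our design is the work of Ganebnyi, Kumkov and Patsko \cite{Ganebnyi} on disturbances of unknown level. They scale the control level with the index of a nested family of stable bridges. Their strategies are of switching or aiming type, and the guaranteed terminal set grows with the disturbance level. We borrow this scaling idea, and seek a Lipschitz feedback with zero terminal error, together with matching lower bounds.

This paper strengthens \cite[Theorem 1]{YeSong} to a statement whose input bound is optimal up to an arbitrarily small margin. Section \ref{sec2} introduces a smoothed version of the minimal effort. Section \ref{sec3} gives the controller, Section \ref{sec4} proves the lower bounds, and Section \ref{sec5} concludes. With $\rho_0$ and $D$ as in the abstract, the contributions are the following.
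\begin{itemize}
\item For every controllable plant, one state feedback structure gives exponential or prescribed-time stability. It tolerates bounded matched disturbances without knowing $D$, and keeps $|u|\leq\max\{\alpha\rho_0,\beta D\}$ for any chosen $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. A version saturated at $\bar u$ succeeds whenever $\rho_0+D\leq(1-\varepsilon)\bar u$.
\item No memoryless feedback whose guarantee holds from every starting time can cross the curve $1/\alpha+1/\beta=1$, even for the weaker bound $\alpha\rho_0+\beta D$. The infimal ratio to $\rho_0+D$ is thus $2$. It falls to $1$ if one number may be stored.
\item For single-input plants, such a feedback has ratio greater than $\sqrt n-3/4$ if it is differentiable at the origin. This covers all linear time-varying state feedbacks and the law of \cite{YeSong}. The order $\sqrt n$ is sharp for the integrator chain.
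\end{itemize}

\textit{Notations:} For a vector, $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$ are the Euclidean, maximum and sum norms. For a signal, $\|v\|_\infty$ is the essential supremum of $|v|$. The matrix $J_n$ has ones on its superdiagonal and zeros elsewhere. We write $H(z)=[\tanh z_1,\cdots,\tanh z_m]^\top$.

\section{Preliminaries}\label{sec2}
\subsection{Problem Statement}
Fix $t_p>0$ and consider
\begin{equation}\label{plant}
\dot x=Ax+B(u+d),\qquad x\in\mathbf R^n,\quad u,d\in\mathbf R^m,
\end{equation}
where $(A,B)$ is controllable and $x$ is measured exactly. The disturbance is measurable, and $D=\|d\|_\infty$ is finite but unknown. The canonical form of \cite{YeSong} is the case $m=1$, $B=[0,\cdots,0,1]^\top$, $A=J_n+Ba^\top$. The \emph{integrator chain} is the canonical form with $a=0$.

A \emph{feedback} is a Borel function $u(x,t)$ on $\mathbf R^n\times[0,t_p)$ for which the closed loop has a Carath\'eodory solution on $[t_0,t_p)$ for every $t_0$, $x(t_0)$ and $d$. A feedback is thus memoryless. We use the stability notion adopted in \cite{YeSong}.

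\begin{definition}\label{def1}
The origin is prescribed-time globally uniformly asymptotically stable (PT-GUAS) if $\|x(t)\|\leq\psi(\|x(0)\|,\mu(t))$ on $[0,t_p)$, for some $\psi\in\mathcal{KL}$ and some positive function $\mu$ with $\mu(t)\to\infty$ as $t\to t_p$.
\end{definition}

The input will be compared with the minimal peak effort
\begin{equation*}
\rho(x,\tau)=\min\Big\{\|v\|_\infty:\ x+\int_0^\tau e^{-As}Bv(s)\,ds=0\Big\}.
\end{equation*}

\begin{definition}\label{def2}
A feedback has \emph{effort gains} $(\alpha,\beta)$ if, for every $t_0\in[0,t_p)$ and every $d$, each closed-loop solution on $[t_0,t_p)$ satisfies $\lim_{t\to t_p}x(t)=0$ and
\begin{equation}\label{gains}
|u(x(t),t)|\leq\alpha\rho_0+\beta D,\qquad t\in[t_0,t_p),
\end{equation}
where $\rho_0=\rho(x(t_0),t_p-t_0)$. Its \emph{effort ratio} is the infimum of those $c$ for which it has gains $(c,c)$, and is $\infty$ if there is none.
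\end{definition}

Taking $t=t_0$ and $d=0$ in (\ref{gains}) gives
\begin{equation}\label{point}
|u(x,t)|\leq\alpha\rho(x,t_p-t)\quad\text{for all }x,t.
\end{equation}

\subsection{Minimal Peak Effort}
For $p\in\mathbf R^n$, put
\begin{equation*}
f(s)=B^\top e^{-A^\top s}p,\qquad N(p,\tau)=\int_0^\tau|f(s)|_1\,ds.
\end{equation*}
By controllability, $N(\cdot,\tau)$ is a norm. The first property below is standard (cf. \cite{Neustadt,Krasovskii}) and shows why $\rho_0+D$ is the benchmark.

\begin{property}\label{pr1}
The function $\rho(\cdot,\tau)$ is the norm dual to $N(\cdot,\tau)$, and there is a constant $c_0$ with
\begin{equation}\label{small}
\|x\|\leq c_0\tau\rho(x,\tau),\qquad 0<\tau\leq t_p.
\end{equation}
For all $x$, $\tau$ and $D$, there is a disturbance with $\|d\|_\infty\leq D$ under which every input that steers $x$ to the origin in time $\tau$ has $\|u\|_\infty\geq\rho(x,\tau)+D$.
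\end{property}

\textit{Proof:} The states that can be steered to the origin in time $\tau$ with $\|v\|_\infty\leq1$ form a compact, convex, symmetric set. Its support function is $N$ and its gauge is $\rho$, which proves the duality. Inequality (\ref{small}) holds with $c_0=\sqrt m\max_{0\leq s\leq t_p}\|e^{-As}B\|$. Finally, choose $p$ with $N(p,\tau)=1$ and $p^\top x=\rho(x,\tau)$, and let $d_i(s)=D\sign f_i(s)$. Any steering input satisfies
\begin{equation*}
0=p^\top x+\int_0^\tau f^\top(u+d)\,ds\geq\rho(x,\tau)+D-\|u\|_\infty,
\end{equation*}
as claimed. $\hfill\blacksquare$

\begin{property}\label{pr2}
There is $C\geq1$, depending only on $A$ and $t_p$, such that
\begin{equation*}
\max_{0\leq s\leq\tau}|f(s)|_1\leq CN(p,\tau)/\tau
\end{equation*}
for all $p$ and $\tau\in(0,t_p]$. For the integrator chain one may take $C=n^2$.
\end{property}

\textit{Proof:} Each function $\varphi(\theta)=f_i(\tau\theta)$ solves on $[0,1]$ the scalar linear differential equation with characteristic polynomial $\det(zI+\tau A)$. Consider all solutions of these equations with $\tau\in[0,t_p]$ and with $(\varphi(0),\cdots,\varphi^{(n-1)}(0))$ on the unit sphere. The ratio $\max|\varphi|/\int_0^1|\varphi|$ is continuous on this compact parameter set, so it is bounded by some $C$. Summing over $i$ gives the claim.

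For the chain, $\varphi$ is a polynomial of degree less than $n$. Expansion in Legendre polynomials and the Cauchy--Schwarz inequality give $\max\varphi^2\leq n^2\int_0^1\varphi^2\leq n^2\max|\varphi|\int_0^1|\varphi|$. $\hfill\blacksquare$

\subsection{Smoothed Effort Function}
The norm $\rho$ has corners in general, and it stays constant along optimal motions. We modify it in two ways. A weight that vanishes at the deadline creates strict decay; weights of this kind are used for Gramians in Korobov's controllability function method (see \cite{Korobov}). A much smaller regularization then removes the corners.

Fix $\varepsilon\in(0,1]$, let $\eta=\varepsilon/(2C)$ and $\delta=\eta/(12m^2C^2)$, and define
\begin{equation*}
\begin{aligned}
q&=\Big(\frac1\tau\int_0^\tau\|f(s)\|^2ds\Big)^{1/2},\\
F(s)&=\sum_{i=1}^m\sqrt{f_i(s)^2+\delta^2q^2},\\
M(p,\tau)&=\int_0^\tau w(s)F(s)\,ds,\quad w(s)=(1-s/\tau)^\eta,\\
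V(x,\tau)&=\max\{p^\top x:\ M(p,\tau)\leq1\}.
\end{aligned}
\end{equation*}

\begin{lemma}\label{lem1}
Let $0<\tau\leq t_p$. Then $V(\cdot,\tau)$ is a norm, and
\begin{equation}\label{sand}
\rho/2\leq V\leq(1+\varepsilon)\rho.
\end{equation}
For $x\neq0$, $V$ is $\mathcal C^\infty$ in $(x,\tau)$. With $\sigma=B^\top\nabla_xV$ and $r\in\{0,1\}$, it satisfies
\begin{equation}\label{HJ}
(\nabla_xV)^\top Ax-r\,\partial_\tau V\leq\Big(|\sigma|_1-\frac{3\eta}{4\tau}\Big)V.
\end{equation}
\end{lemma}

\textit{Proof:} Write $\bar N=N/\tau$. Property \ref{pr2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{qb}
\bar N/\sqrt m\leq q\leq C\bar N,\qquad\|f(0)\|\leq C\bar N.
\end{equation}
Hence $M\leq(1+m\delta C)N\leq2N$. Since $\int_0^\tau(1-w)\,ds\leq\eta\tau$, we also have $M\geq(1-C\eta)N\geq N/(1+\varepsilon)$. Passing to dual norms yields (\ref{sand}).

The substitution $s=\tau\theta$ gives
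\begin{equation}\label{Ms}
M=\tau\int_0^1(1-\theta)^\eta F(\tau\theta)\,d\theta,
\end{equation}
so $M$ is smooth for $p\neq0$. Each summand of $F$ is the square root of a positive definite quadratic form in $p$. Its Hessian is therefore positive semidefinite, with kernel spanned by $p$, and the same holds for $M$. Since $p^\top\nabla_pM=M>0$, the Hessian of $M^2/2$ is positive definite.

For $x\neq0$, the function $p^\top x-M^2/2$ thus has a unique maximizer. It is nonzero, and is smooth in $(x,\tau)$ by the implicit function theorem. The maximum equals $V^2/2$, so $V$ is smooth. Write the maximizer as $Vp$. The optimality condition and the envelope formulas read
\begin{equation*}
\begin{gathered}
p=\nabla_xV,\qquad M(p,\tau)=1,\\
x=V\nabla_pM,\qquad\partial_\tau V=-V\partial_\tau M.
\end{gathered}
\end{equation*}
The left side of (\ref{HJ}) is therefore $V\mathcal DM$, where
$\mathcal D=(A^\top p)^\top\nabla_p+r\partial_\tau$.

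For fixed $s$ we have $\mathcal Df(s)=-f'(s)$. Consequently
\begin{equation*}
2\tau q\,\mathcal Dq=\|f(0)\|^2-(1-r)\|f(\tau)\|^2-rq^2,
\end{equation*}
and (\ref{qb}) gives $\mathcal Dq\leq\sqrt m\,C^2\bar N/(2\tau)$. Also $0\leq\partial F/\partial q\leq m\delta$. Differentiating (\ref{Ms}), we obtain
\begin{equation*}
\mathcal DM\leq\frac{rM}{\tau}-\int_0^\tau w\Big(1-\frac{rs}{\tau}\Big)F'ds+\frac{m^{3/2}\delta C^2\bar N}{2}.
\end{equation*}
The weight $w$ is absolutely continuous, with $w(0)=1$, $w(\tau)=0$ and $(1-rs/\tau)w'\leq-\eta w/\tau$. Integration by parts therefore bounds the sum of the first two terms by $F(0)-\eta M/\tau$. Since $f(0)=\sigma$, we have $F(0)\leq|\sigma|_1+m\delta C\bar N$. Finally, $M=1$ implies $\bar N\leq2/\tau$. Thus
\begin{equation*}
\mathcal DM\leq|\sigma|_1-\frac{\eta}{\tau}+\frac{3m^2C^2\delta}{\tau}=|\sigma|_1-\frac{3\eta}{4\tau},
\end{equation*}
which is (\ref{HJ}). $\hfill\blacksquare$

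\section{Prescribed-time control for linear systems with disturbances of unknown size}\label{sec3}
We let $V$ set the amplitude of the input, and use the hyperbolic tangent only to set its direction. A linear amplitude gives the main theorem. Two other amplitudes then cover saturation and memory.

\subsection{Prescribed-time State Feedback Controller}
Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and Lipschitz with constant $K$, with $\gamma(0)=0$. Choose $k\geq4mK/\eta$ and $r\in\{0,1\}$. Put $\tau=t_p-rt$ and $\lambda=\eta/2$. The control law is
\begin{equation}\label{law}
u=-\gamma\big(V(x,\tau)\big)\,H\big(k\tau\sigma(x,\tau)\big),
\end{equation}
with $u=0$ at $x=0$. It operates on $[0,t_p)$ if $r=1$ and on $[0,\infty)$ if $r=0$. The switch $r$ plays the same role as in \cite{YeSong}.

\begin{lemma}\label{lem2}
The law (\ref{law}) is continuous, and is globally Lipschitz in $x$, locally uniformly in $t$. Closed-loop solutions are unique and exist on the whole operating interval. At almost every time with $x\neq0$,
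\begin{equation}\label{key}
\dot V\leq-|\sigma|_1\big(\gamma(V)-V-D\big)-\lambda V/\tau.
\end{equation}
\end{lemma}

\textit{Proof:} Let $\tau$ range over a compact subset of $(0,t_p]$. The factor $H(k\tau\sigma)$ is bounded, smooth for $x\neq0$, and positively homogeneous of degree zero. Its Jacobian is thus $O(1/\|x\|)$. The factor $\gamma(V)$ is globally Lipschitz and $O(\|x\|)$. Their product is continuous and has a uniformly bounded local Lipschitz constant off the origin, so it is globally Lipschitz. Existence and uniqueness follow.

For $c>0$ and real $z$,
\begin{equation*}
|z|-z\tanh(cz)=\frac{2|z|}{e^{2c|z|}+1}\leq\frac1c.
\end{equation*}
Together with $\gamma(V)\leq KV$ and the choice of $k$, this gives
\begin{equation*}
\sigma^\top(u+d)\leq-\gamma(V)|\sigma|_1+\frac{\eta V}{4\tau}+D|\sigma|_1.
\end{equation*}
Adding (\ref{HJ}) proves (\ref{key}). $\hfill\blacksquare$

\begin{theorem}\label{th1}
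Consider system (\ref{plant}), and let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta<1$. Apply (\ref{law}) with
\begin{equation*}
\gamma(v)=Kv,\quad K=\frac{\beta}{\beta-1},\quad\varepsilon=\min\Big\{1,\frac\alpha K-1\Big\}.
\end{equation*}
This law does not depend on $D$ and is $\mathcal C^\infty$ for $x\neq0$. For every starting time $t_0$, initial state and bounded disturbance,
\begin{equation}\label{main}
\begin{aligned}
|u(t)|&\leq E(t):=\max\{\alpha\rho_0\,\omega(t),\ \beta D\},\\
\|x(t)\|&\leq2c_0\,\tau(t)E(t),
\end{aligned}
\end{equation}
where $\rho_0=\rho(x(t_0),\tau(t_0))$ and $\omega$ is as follows.
\begin{itemize}
\item[$1)$] \textbf{Exponential stability.} If $r=0$, then $\omega(t)=e^{-\lambda(t-t_0)/t_p}$. The closed loop is input-to-state stable, and is globally exponentially stable when $d=0$.
\item[$2)$] \textbf{Prescribed-time stability.} If $r=1$, then $\omega(t)=\big(\frac{t_p-t}{t_p-t_0}\big)^\lambda$. For every bounded $d$, $x(t)\to0$ as $t\to t_p$, and the feedback has effort gains $(\alpha,\beta)$. When $d=0$, the origin is PT-GUAS and $u(t)\to0$ as $t\to t_p$.
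\end{itemize}
\end{theorem}

\textit{Proof:} The hypothesis says that $\alpha>K$, so $\varepsilon>0$. In both cases $\omega(t)=\exp(-\lambda\int_{t_0}^tds/\tau(s))$. Put $b=D/(K-1)$. By (\ref{key}), $\dot V\leq-\lambda V/\tau$ almost everywhere on the set where $V>b$.

Suppose that $V(t)>b$ for some $t>t_0$. Let $(t_1,t]$ be the largest interval with $t_1\geq t_0$ on which $V>b$. Since $V$ decreases there, $V(t_1)>b$, which forces $t_1=t_0$. Integration then gives $V(t)\leq V(t_0)\omega(t)$. In all cases, therefore,
\begin{equation*}
V(t)\leq\max\{V(t_0)\omega(t),\ b\}.
\end{equation*}
By (\ref{sand}), $KV(t_0)\leq K(1+\varepsilon)\rho_0\leq\alpha\rho_0$. Also $Kb=\beta D$. Hence $|u|\leq KV\leq E$. From (\ref{small}) and (\ref{sand}), $\|x\|\leq2c_0\tau V\leq2c_0\tau E$. This proves (\ref{main}).

Since $\rho(\cdot,t_p)$ is a norm, $\rho(x,t_p)\leq c_1\|x\|$ for some $c_1$. For $r=0$, part 1) now follows from (\ref{main}). For $r=1$, $E$ is bounded and $\tau\to0$, so $x\to0$, and (\ref{main}) implies (\ref{gains}). If also $d=0$, then $E\to0$, and Definition \ref{def1} holds with $\mu(t)=t_p/(t_p-t)$ and $\psi(z,\mu)=4c_0c_1\alpha t_pz/(1+\mu)$. $\hfill\blacksquare$

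\begin{remark}
For $r=1$, the constants in (\ref{main}) cannot be improved beyond the boundary case, even by a controller that knows $d$ in advance. Indeed, take $\rho_0=1/\alpha$ and $D=1/\beta$ in Property \ref{pr1}. A peak of $\max\{\alpha\rho_0,\beta D\}=1$ then requires $1/\alpha+1/\beta\leq1$. At one end of the trade-off, $\alpha$ close to $1$ makes the undisturbed peak nearly equal to the open-loop minimum, from all initial states at once.
\end{remark}

\begin{remark}
Unlike the law of \cite{YeSong}, (\ref{law}) is not given in closed form. Both $V$ and $\nabla_xV$ are obtained by maximizing the strictly concave function $p^\top x-M^2/2$ of $n$ variables. Operation past the deadline can be arranged as in \cite[Remark 3]{YeSong}, by changing from $r=1$ to $r=0$ at $t_p$. Afterwards $|u|\leq\beta D$ and $\|x\|\leq2c_0t_p\beta D$, so the undisturbed state remains zero.
\end{remark}

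\begin{example}
Consider $\dot x=u$ with $\sinh x(0)\geq1$, so that $\rho_0=x(0)/t_p$. With both shape parameters equal to one, the law of \cite[Theorem 1]{YeSong} is $u=-k_0\tanh(x)/(t_p-t)$, $k_0>1$. Its solution satisfies $\sinh x(t)=(1-t/t_p)^{k_0}\sinh x(0)$. At the instant when $\sinh x=1$,
\begin{equation*}
|u|=\frac{k_0}{\sqrt2\,t_p}\big(\sinh x(0)\big)^{1/k_0}.
\end{equation*}
The initial input is below $k_0/t_p$, but the peak grows exponentially with $x(0)$. Under Theorem \ref{th1} the peak is at most $\alpha x(0)/t_p$, for any chosen $\alpha>1$.
\end{example}

\subsection{Prescribed-time Controllers with Saturation or Memory}
\begin{theorem}\label{th2}
Consider (\ref{plant}) and (\ref{law}) with $r=1$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[$1)$] Let $\bar u>0$ and $\gamma(v)=\min\{v/\varepsilon,\bar u\}$. Then $|u|\leq\bar u$, and $x(t)\to0$ as $t\to t_p$ whenever $\rho_0+D\leq(1-\varepsilon)\bar u$.
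\item[$2)$] Let the controller store $V_0=V(x(t_0),t_p-t_0)$ and use $\gamma(v)=v+\varepsilon^{-1}\max\{v-V_0,0\}$. Then, for every initial state and bounded $d$, $x(t)\to0$ as $t\to t_p$ and $\|u\|_\infty\leq(1+\varepsilon)(\rho_0+D)$.
\end{itemize}
Neither controller depends on $D$.
\end{theorem}

\textit{Proof:} Suppose that $c>0$ satisfies $V(t_0)\leq c$ and $\gamma(c)\geq c+D$. At any time when $V=c$, the right side of (\ref{key}) is negative. It is continuous along the solution near that time, so $V$ is strictly decreasing there. Hence $V\leq c$ throughout. It follows that $|u|\leq\gamma(c)$ and $\|x\|\leq2c_0c\tau\to0$.

For part 1), take $c=\bar u-D$. Then $c\geq\rho_0+\varepsilon\bar u\geq(1+\varepsilon)\rho_0\geq V(t_0)$ and $\gamma(c)=\bar u=c+D$. For part 2), take $c=V_0+\varepsilon D$, so that $\gamma(c)=c+D\leq(1+\varepsilon)(\rho_0+D)$. If this $c$ is zero, the solution is identically zero. $\hfill\blacksquare$

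\begin{remark}
By Property \ref{pr1}, no controller bounded by $\bar u$ can guarantee regulation when $\rho_0+D>\bar u$. Part 1) thus comes within $\varepsilon\bar u$ of the limit for all disturbance levels simultaneously.

It also solves \cite[Problem 1]{XieZhou}, which asks for saturated stabilization of a bounded set $\Omega$ with arrival exactly at $t_p$, whenever $\sup_\Omega\rho(\cdot,t_p)<\bar u$. To see this, take $d=0$ and $\varepsilon$ small. Since $\gamma(v)\geq v$ on $[0,\bar u]$, $V$ is nonincreasing there, which gives Lyapunov stability. Uniqueness excludes arrival before $t_p$. No condition on the eigenvalues of $A$ is needed, and the non-strict inequality $\sup_\Omega\rho(\cdot,t_p)\leq\bar u$ is necessary.
\end{remark}

\section{Limits of prescribed-time control by memoryless feedback}\label{sec4}
With one stored number, the factor in front of $\rho_0+D$ can be brought arbitrarily close to $1$. We now show what is lost without memory, and what more is lost under differentiability.

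\subsection{Arbitrary Feedback}
\begin{theorem}\label{th3}
If a feedback for (\ref{plant}) has effort gains $(\alpha,\beta)$, then $1/\alpha+1/\beta\leq1$. Consequently, for every controllable pair and every $t_p$, the infimum of the effort ratio over all feedbacks is $2$.
\end{theorem}

\textit{Proof:} Let $S$ be the supremum of $|u(x(t),t)|$ over $t\in[0,t_p)$ and all closed-loop solutions with $x(0)=0$ and $\|d\|_\infty\leq1$. Then $S\leq\beta$.

Take such a solution and a time $t$. From $t$ onward, replace $d$ by the disturbance of Property \ref{pr1} with $D=1$, and continue the solution. The result belongs to the same family and tends to the origin. Thus
\begin{equation*}
S\geq\rho(x(t),t_p-t)+1.
\end{equation*}
By (\ref{point}), $|u(x(t),t)|\leq\alpha(S-1)$. Taking the supremum gives $1\leq S\leq\alpha(S-1)$. Hence $1/\alpha\leq1-1/S\leq1-1/\beta$.

In particular, every effort ratio is at least $2$. Theorem \ref{th1} provides gains $(c,c)$ for every $c>2$. $\hfill\blacksquare$

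\subsection{Feedback Differentiable at the Origin}
Let $\mathcal P$ be the space of real polynomials in $s$ of degree less than $n$. Let $\ell(P)$ denote the coefficient of $s^{n-1}$ in $P\in\mathcal P$. We use three classical facts on an interval $[0,\tau]$. For the first two, see \cite[Ch. 3]{DeVore}. The third is the zonal case of Gronwall's estimate of the Lebesgue constants of Laplace series \cite{Gronwall}.
\begin{itemize}
\item[(F1)] The monic Chebyshev polynomial of the first kind of degree $n$ has maximum modulus $2(\tau/4)^n$.
\item[(F2)] The monic Chebyshev polynomial $U_j$ of the second kind has zeros symmetric about $\tau/2$, and $\int_0^\tau|U_j|=\tau(\tau/4)^j$. Moreover, $\sign U_j$ is orthogonal to all polynomials of degree less than $j$.
\item[(F3)] The orthogonal projection of $L^2(0,\tau)$ onto $\mathcal P$ has norm $\Lambda_n\leq c_L\sqrt n$ as an operator on $L^\infty(0,\tau)$, where $c_L$ is an absolute constant.
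\end{itemize}

\begin{theorem}\label{th4}
Consider (\ref{plant}) with $m=1$.
\begin{itemize}
\item[$1)$] If a feedback has effort gains $(\alpha,\beta)$, and $u(\cdot,t)$ is differentiable at $x=0$ for every $t$, then
\begin{equation}\label{lin}
\alpha\,(\beta+3/2)\geq n.
\end{equation}
In particular, its effort ratio is at least $\sqrt{n+9/16}-3/4$.
\item[$2)$] For the integrator chain, some linear time-varying feedback has effort ratio at most $2c_L\sqrt n$.
\end{itemize}
\end{theorem}

\textit{Proof:} Steps 1 and 2 reduce part 1) to linear feedback on the chain. There the state fixes the moments of orders $0,\cdots,n-1$ of the remaining input. Steps 3--5 obtain (\ref{lin}) by following the moment of order $n$. Step 6 proves part 2).

\textit{Step 1: Linearization.} By (\ref{point}), $u(0,t)=0$, and the measurable row vector $L(t)=\partial_xu(0,t)$ is locally bounded on $[0,t_p)$. Fix $t_0$, $x_0$ and $d$. For $\nu>0$, let $x_\nu$ be a closed-loop solution with initial state $\nu x_0$ and disturbance $\nu d$. By Definition \ref{def2}, the functions $x_\nu/\nu$ extend to $[t_0,t_p]$, have a common Lipschitz constant, and vanish at $t_p$. Along some sequence $\nu\to0$ they converge uniformly to a function $\bar x$.

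Differentiability gives $u(x_\nu(t),t)/\nu\to L(t)\bar x(t)$ for each $t$. By dominated convergence, $\bar x$ is the unique solution under the feedback $L(t)x$ with data $x_0$ and $d$. It vanishes at $t_p$ and satisfies (\ref{gains}). Hence $L(t)x$ has gains $(\alpha,\beta)$.

\textit{Step 2: Reduction to the chain.} A linear change of state coordinates preserves the gains, so assume $A=J_n+Ba^\top$. Consider only the interval $[t_p-T,t_p)$. The feedback $L(t)x+a^\top x$ produces the same trajectories on the chain as $L(t)x$ does on the plant.

By (\ref{small}), a motion of either system that reaches the origin at $t_p$ under a total input $v$ satisfies $|a^\top x|\leq cT\|v\|_\infty$, with $c$ independent of $T$. If $v$ steers the chain, then $v-a^\top x$ steers the plant. The minimal peak of the plant is therefore at most $1+cT$ times that of the chain. In the closed loop, $|a^\top x|\leq cT(\alpha\rho_0+(\beta+1)D)$. The feedback on the chain, with horizon $T$, thus has gains
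\begin{equation*}
\big((1+cT)^2\alpha,\ \beta+cT(\beta+1)\big).
\end{equation*}
Since $T$ can be arbitrarily small, it suffices to prove (\ref{lin}) for linear feedback on the chain with an arbitrary horizon $T$.

\textit{Step 3: Moment coordinates.} From now on, signals are written as functions of the time to go $\tau\in(0,T]$. Identify the state $x$ at $\tau$ with the linear functional $\xi$ on $\mathcal P$ given by
\begin{equation*}
\xi(s^j)=-j!\,(e^{J_n\tau}x)_{n-j},\qquad0\leq j<n.
\end{equation*}
Since $(e^{J_n\tau}B)_{n-j}=\tau^j/j!$, the plant becomes
\begin{equation}\label{mom}
\frac{d}{d\tau}\xi_\tau(P)=P(\tau)\big(u(\tau)+d(\tau)\big),\quad P\in\mathcal P.
\end{equation}
A total input $v$ therefore steers $\xi$ to the origin exactly when $\xi(P)=\int_0^\tau Pv$ for all $P\in\mathcal P$. By the Hahn--Banach theorem, $\rho$ is the norm $\|\xi\|_\tau$ of $\xi$ on $\mathcal P\subset L^1(0,\tau)$.

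A linear feedback has the form $u(\tau)=\xi_\tau(\kappa_\tau)$ with $\kappa_\tau\in\mathcal P$. By duality, (\ref{point}) says that
\begin{equation}\label{kap}
\int_0^\tau|\kappa_\tau(s)|\,ds\leq\alpha.
\end{equation}
Let $R_\tau\xi$ be the input on $(0,\tau]$ of the undisturbed closed loop started from $\xi$ at $\tau$. It is linear in $\xi$, and
\begin{equation}\label{R}
\|R_\tau\xi\|_\infty\leq\alpha\|\xi\|_\tau,\qquad\int_0^\tau P\,R_\tau\xi\,ds=\xi(P).
\end{equation}
Let $\mathrm{ev}_\theta(P)=P(\theta)$, and put $g(s,\theta)=(R_\theta\,\mathrm{ev}_\theta)(s)$ for $s\leq\theta$. Starting from the zero state at $T$, variation of constants in (\ref{mom}) gives $u(s)=-\int_s^Tg(s,\theta)d(\theta)\,d\theta$. Choosing $d=\sign g(s,\cdot)$ yields
\begin{equation}\label{gb}
\int_s^T|g(s,\theta)|\,d\theta\leq\beta,\qquad0<s\leq T.
\end{equation}

\textit{Step 4: The moment of order $n$.} Define $\pi_\tau\in\mathcal P$ by
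\begin{equation}\label{pi}
\xi(\pi_\tau)=\int_0^\tau s^n(R_\tau\xi)(s)\,ds\quad\text{for all }\xi,
\end{equation}
and put $\phi(\tau)=\tau^n-\pi_\tau(\tau)$. Every undisturbed solution satisfies $\xi_\tau(\pi_\tau)=\int_0^\tau s^nu(s)\,ds$. Applying this to $n$ independent solutions shows that $\pi_\tau$ is locally Lipschitz in $\tau\in(0,T]$. Differentiating with the help of (\ref{mom}) gives $\xi_\tau(\partial_\tau\pi_\tau)=\phi(\tau)u(\tau)=\phi(\tau)\xi_\tau(\kappa_\tau)$. Hence
\begin{equation}\label{ode}
\partial_\tau\pi_\tau=\phi(\tau)\kappa_\tau\quad\text{almost everywhere}.
\end{equation}

Let $\chi$ be the polynomial of (F1) on $[0,\theta]$. Since $s^n-\chi\in\mathcal P$, (\ref{R}) and (\ref{pi}) with $\xi=\mathrm{ev}_\theta$ give
\begin{equation*}
\phi(\theta)=\chi(\theta)-\int_0^\theta\chi(s)g(s,\theta)\,ds.
\end{equation*}
Thus $(4/\theta)^n|\phi(\theta)|\leq2+2\int_0^\theta|g(s,\theta)|\,ds$. Tonelli's theorem and (\ref{gb}) now yield
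\begin{equation}\label{phib}
\int_0^T(4/\theta)^n|\phi(\theta)|\,d\theta\leq2(1+\beta)T.
\end{equation}

\textit{Step 5: Leading coefficients.} By (F2), for $P\in\mathcal P$,
\begin{equation*}
\zeta(P):=\int_0^\tau P\sign U_{n-1}\,ds=4(\tau/4)^n\ell(P),
\end{equation*}
and $\|\zeta\|_\tau\leq1$. Together with (\ref{kap}), this gives
\begin{equation}\label{lk}
|\ell(\kappa_\tau)|\leq\frac\alpha4\,(4/\tau)^n.
\end{equation}
Next, (\ref{R}) and (\ref{pi}) give
\begin{equation*}
\zeta(\pi_\tau)-\zeta(s^n-U_n)=\int_0^\tau U_n\,R_\tau\zeta\,ds.
\end{equation*}
The right side has modulus at most $\alpha\tau(\tau/4)^n$. The number $\ell(s^n-U_n)$ is the sum of the zeros of $U_n$, which is $n\tau/2$. Therefore
\begin{equation}\label{lp}
|\ell(\pi_\tau)-n\tau/2|\leq\alpha\tau/4.
\end{equation}
In particular, $\ell(\pi_\tau)\to0$ as $\tau\to0$. Combining (\ref{ode})--(\ref{lp}), we obtain
\begin{equation*}
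\begin{aligned}
\frac{nT}{2}-\frac{\alpha T}{4}\leq\ell(\pi_T)&=\int_0^T\phi(\theta)\ell(\kappa_\theta)\,d\theta\\
&\leq\frac{\alpha(1+\beta)T}{2}.
\end{aligned}
\end{equation*}
This is (\ref{lin}). Setting $\alpha=\beta$ gives the bound on the ratio.

\textit{Step 6: A linear feedback of matching order.} The bilinear form $\int_0^\tau sP_1P_2\,ds$ is positive definite on $\mathcal P$. For each $\tau>0$ and $\xi$, there is thus a unique $v\in s\mathcal P$ with $\int_0^\tau Pv=\xi(P)$ for all $P\in\mathcal P$. Define the feedback by $u=v(\tau)$; this is the classical weighted minimum-energy law. The functionals $P\mapsto\int_0^sPv$ solve the undisturbed closed loop, so $R_\tau\xi=v$.

Let $z$ be a steering input for $\xi$ with $\|z\|_\infty=\|\xi\|_\tau$, and let $z_*$ be its orthogonal projection onto $\mathcal P$. Let $Q$ be the Legendre polynomial of degree $n$ on $[0,\tau]$ with $Q(0)=1$, so that $|Q|\leq1$. The polynomial $z_*-z_*(0)Q$ lies in $s\mathcal P$ and has the required moments, so it equals $v$. By (F3),
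\begin{equation*}
\|R_\tau\xi\|_\infty\leq2\Lambda_n\|\xi\|_\tau,\qquad\int_0^\tau|\kappa_\tau|\,ds\leq2\Lambda_n.
\end{equation*}

By construction, $\int_0^\theta\kappa_\theta(s)\,sP(s)\,ds=\theta P(\theta)$ for $P\in\mathcal P$. It follows that $\kappa_\theta(s)=\theta^{-1}\kappa_1(s/\theta)$ and $g(s,\theta)=(s/\theta)\kappa_\theta(s)$. The substitution $y=s/\theta$ gives
\begin{equation*}
\int_s^T|g(s,\theta)|\,d\theta\leq\int_0^1|\kappa_1(y)|\,dy\leq2\Lambda_n.
\end{equation*}
By superposition, (\ref{gains}) holds from every starting time with $\alpha=\beta=2\Lambda_n$.

It remains to check convergence. The undisturbed part of $\xi_\tau(P)$ is $\int_0^\tau Pv$, which tends to zero. The part due to $d$ has modulus at most
\begin{equation*}
D\int_\tau^T\!\!\int_0^\tau|P(s)g(s,\theta)|\,ds\,d\theta\leq2\Lambda_nD\int_0^\tau|P|\,ds,
\end{equation*}
which also tends to zero. Hence $x\to0$ at the deadline. $\hfill\blacksquare$

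\begin{example}
For a single-input plant of order $8$, every feedback that is differentiable at the origin has effort ratio above $2.17$. For order $100$ the ratio is above $9.27$. Theorem \ref{th1} gives ratio at most $2.01$ in both cases, with $\alpha=\beta=2.01$.
\end{example}

\begin{remark}
Step 1 shows that a smooth reshaping of the feedback signals, such as that of \cite{YeSong}, never has better effort gains than its own linearization. The advantage of (\ref{law}) comes from being homogeneous of degree one without being linear. For single-input plants with $n\geq8$, a ratio arbitrarily close to $2$ cannot be reached without giving up differentiability at the origin.
\end{remark}

\section{Conclusions}\label{sec5}
A nonlinear time-varying state feedback has been constructed that regulates any controllable linear system in prescribed time, under bounded matched disturbances of unknown size. Among memoryless feedbacks whose guarantee holds from every starting time, effort gains $\alpha,\beta>1$ are achievable when $1/\alpha+1/\beta<1$ and impossible when $1/\alpha+1/\beta>1$. The infimal effort ratio is $2$ for every plant. On the integrator chain, it is of order $\sqrt n$ if the feedback must be differentiable at the origin. The boundary case $1/\alpha+1/\beta=1$ is not settled here. The memoryless lower bounds use uniformity in the starting time, and all results assume exact state measurement. Sharp effort bounds for a single starting time and for output feedback remain topics for further study.

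\end{document}
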